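# Limits of Utility-Aware Multiclass Calibration: A Transition at Tolerance 1/log C

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is utility calibrated when its users can correctly anticipate their payoffs. We study how close to full calibration this forces a $C$-class predictor to be, assuming an atomless feature distribution. Let $\Phi(C,\varepsilon)$ be the largest $\ell_1$ distance to calibration compatible with error $\varepsilon$ against all bounded proper utilities, that is, against all expected-utility maximizers. For large $C$ and $1/C\lesssim\varepsilon\lesssim1/\sqrt{\log C}$, we prove that $(\Phi-1)/(3/2-\Phi)=\Theta(\varepsilon\log C)$. The best guarantee thus moves from $1$ to $3/2$ at tolerance $1/\log C$, and no fixed positive tolerance certifies a distance below $3/2$ in all dimensions. The main example is built from random walks on a graph of large girth. We also show that every utility class that is interactively measurable with polynomially many samples admits predictors with exponentially small error and distance arbitrarily close to the trivial bound $2$.

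## 1 INTRODUCTION

Calibration allows a probabilistic prediction to be taken at face value. Let $(X,Y)\sim D$, where $Y\in\{e_1,\dots,e_C\}$ is a one-hot label, and let $\Delta$ be the probability simplex in $\mathbb R^C$. A predictor $g:\mathcal X\to\Delta$ is calibrated if $\mathbb E[Y\mid g(X)]=g(X)$. The departure of a predictor from this property can be measured by how much it must change to acquire it.

**Definition 1.1 (Distance to Calibration; Błasiok et al., 2023).** For $f:\mathcal X\to\Delta$,
$$\mathrm{DC}(f):=\inf_{g\text{ calibrated}}\mathbb E\|f(X)-g(X)\|_1\in[0,2].$$

Estimating this distance takes exponentially many samples in $C$ (Gopalan et al., 2024). Hegazy, Jordan and Dieuleveut (2025) therefore audit the payoffs of downstream users. A utility is a measurable map $u:\Delta\to[-1,1]^C$, where $u(p)_j$ is the payoff for acting on the prediction $p$ when class $j$ occurs. The anticipated payoff is $v_u(p):=\langle p,u(p)\rangle$. With $P=f(X)$, their utility calibration error is
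$$\mathrm{UC}(f,u):=\sup_{I}\big|\mathbb E\big[\langle Y-P,u(P)\rangle\mathbb 1\{v_u(P)\in I\}\big]\big|,\qquad \mathrm{UC}(f,\mathcal U):=\sup_{u\in\mathcal U}\mathrm{UC}(f,u),$$
where $I$ ranges over closed subintervals of $[-1,1]$.

Their Proposition 3.2 shows that error $\varepsilon$ places the scalar forecast $v_u(P)$ within $\sqrt{8\varepsilon}+\varepsilon$ of a calibrated forecast of the realized payoff. The correction depends on the user. We ask how far this guarantee extends to a single correction of $f$ itself when many users are audited at once. As $C\to\infty$, the answer has three regimes.

| Audited class | Tolerance | Worst-case $\mathrm{DC}$ tends to |
|---|---|---|
| All proper utilities | $\varepsilon\log C\to0$ | $1$ |
| All proper utilities | $\varepsilon\to0$ and $\varepsilon\log C\to\infty$ | $3/2$ |
| Any interactively measurable class | $\varepsilon\ge e^{-o(C)}$ | $2$ |

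**Contributions and outline:** Section 2 discusses earlier work. Section 3 contains the main result, which locates the transition between the first two regimes and gives the rate of approach to each, up to absolute constants. Its lower bounds rest on a predictor whose error is $O(1/\log C)$ for every proper utility, although its distance to calibration is nearly $3/2$. Section 4 treats the third regime, which covers the linear and rank-based classes of Hegazy et al. (2025). All proofs are in the appendix.

**Notation:** We write $\nu$ for the law of $P=f(X)$, $\eta(p):=\mathbb E[Y\mid P=p]$, and $R(u):=\mathbb E\langle Y-P,u(P)\rangle$. The overlap of nonnegative vectors is $\mathrm{ov}(p,q):=\sum_j\min\{p_j,q_j\}$, so that $\|p-q\|_1=2-2\,\mathrm{ov}(p,q)$ on $\Delta$. For a set $S$ of labels, $p(S):=\sum_{j\in S}p_j$. Logarithms are natural. Throughout, the law of $X$ is atomless. In the discrete examples, this is arranged by appending an independent uniform coordinate to $X$.

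## 2 RELATED WORK

We review separations between calibration notions, decision-based audits, and lower bounds for the distance to calibration.

First, **separations** are known for binarized notions. Class-wise calibration does not imply full calibration (Vaicenavicius et al., 2019), nor small regret for downstream agents (Kleinberg et al., 2023). Resin et al. (2026) organize many calibration notions into hierarchies, with counterexamples. For utility calibration, Futami et al. (2026) show that errors at different nodes of a label tree can cancel in the residual of a given utility.

Second, **decision-based audits** compare anticipated and realized losses. Asking that $R(u)$ be small for every expected-utility maximizer is decision outcome indistinguishability (Gopalan et al., 2023), also called proper calibration (Okoroafor et al., 2025). Rivkin et al. (2026) prove sample complexity lower bounds for achieving its multiclass version together with multiaccuracy. The decision calibration of Zhao et al. (2021) asks for more, since it also evaluates one user's loss under another user's decision rule. Utility calibration adds a restriction to intervals of anticipated payoff, extending the cutoff calibration of Rossellini et al. (2025).

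Third, the **distance to calibration** is well understood for two classes, where it vanishes with the cutoff error (Błasiok et al., 2023; Rossellini et al., 2025). The multiclass result closest to ours is due to Gopalan et al. (2024). By a birthday argument, they show that distinguishing distance zero from a positive absolute constant requires exponentially many samples. Section 4 reuses their argument, with a different construction that reaches the optimal constant $2$.

Our main theorem concerns population errors against all proper utilities, so a sampling argument does not apply to it. It draws on three other ideas. Convex order can be realized by a coupling (Strassen, 1965; Gozlan et al., 2017). Entropy limits the movement of a martingale in the simplex (see Neyman, 2013). Anticipated and realized payoffs agree along continuous-time fictitious play (Monderer et al., 1997), and Example 3.7 is a stationary form of this identity.

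## 3 UTILITY CALIBRATION AGAINST ALL PROPER UTILITIES

We consider users who choose the best available action under the prediction.

**Definition 3.1 (Proper Utilities).** The class $\mathcal U_{\mathrm{prop}}$ consists of the utilities with $\langle p,u(p)\rangle\ge\langle p,u(q)\rangle$ for all $p,q\in\Delta$. We set
$$\Phi(C,\varepsilon):=\sup\{\mathrm{DC}(f):\mathrm{UC}(f,\mathcal U_{\mathrm{prop}})\le\varepsilon\},$$
where the supremum is over predictors and distributions with $C$ classes and atomless features.

This class contains the top-class, class-wise, top-$K$ and linear utilities of Hegazy et al. (2025), and their rank utilities with nonincreasing valuations. It also contains their decision utilities for every number of actions.

**Theorem 3.2 (Worst-Case Distance to Calibration).** Let $\log C\ge30$, $\varepsilon\in(0,1]$ and $\kappa:=\varepsilon\log C$. Then
$$1+\min\Big\{\frac{\kappa}{9600},\frac14\Big\}-\frac{8\log C}{C}\ \le\ \Phi(C,\varepsilon)\ \le\ 1+40\kappa+\frac1C,\tag{3.1}$$
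$$\frac32-\frac{600}{\kappa}\ \le\ \Phi(C,\varepsilon)\ \le\ \frac32-\frac1{12(1+10\kappa)}+\varepsilon.\tag{3.2}$$

**Corollary 3.3 (The Transition).** Let $\log C\ge30$ and $2\cdot10^5/C\le\varepsilon\le1/(25\sqrt{\log C})$. Then, with absolute constants,
$$\Phi-1=\Theta(\min\{\kappa,1\}),\qquad \tfrac32-\Phi=\Theta(\min\{1,1/\kappa\}),\qquad\frac{\Phi-1}{3/2-\Phi}=\Theta(\varepsilon\log C).$$

In words, the strength of the audit is governed by the product $\varepsilon\log C$. The dimension-free guarantee for each user's forecast has no analogue for $f$ with a bound below $3/2$. Indeed, for fixed $\varepsilon$, every limit point of $\Phi(C,\varepsilon)$ as $C\to\infty$ lies in $[3/2,\,3/2+\varepsilon]$.

### 3.1 Guarantees from a Small Error

The upper bounds use only the interval $I=[-1,1]$. Consequently, Theorem 3.2 also holds with the proper calibration error $\sup_{u\in\mathcal U_{\mathrm{prop}}}|R(u)|$ in place of $\mathrm{UC}$.

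**Proposition 3.4 (Upper Bounds).** Let $C\ge2$ and suppose that $|R(u)|\le\varepsilon$ for all $u\in\mathcal U_{\mathrm{prop}}$. With $\kappa=\varepsilon\log C$,
$$\mathrm{DC}(f)\le\min\Big\{1+40\kappa+\frac1C,\ \ \frac32-\frac1{12(1+10\kappa)}+\varepsilon\Big\}.$$

The proof arranges the predictions in a stationary Markov chain. Each prediction is then approximately the conditional mean of a discounted average of subsequent label distributions. A smoothed logarithmic score bounds the divergence between the prediction and this average by $O(\kappa)$. Two ways of pooling examples along the chain give the two bounds.

### 3.2 A Predictor at Distance Nearly 3/2

For every $L\ge1$, there is a $6$-regular graph with girth greater than $6L$ and at most $5^{6L}$ vertices (Erdős and Sachs, 1963). Its edges split into three spanning $2$-regular subgraphs (Petersen, 1891). Orienting their cycles gives three permutations of the vertex set $V$, which we name $0,1,2$. We write $z\cdot w$ for the vertex reached from $z$ by applying the word $w$ from left to right.

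**Example 3.5 (Random-Walk Predictor).** The labels are the vertices in $V$. Fix $\beta\in(0,1/2]$. Let $\mu(0)=\beta$ and $\mu(1)=\mu(2)=(1-\beta)/2$, and extend $\mu$ multiplicatively to words. Let $p_{k,z}$ be the law of $z\cdot w$, where $w$ has $k$ independent letters of law $\mu$. The input $X=(k,z)$ is uniform on $\{1,\dots,L\}\times V$, and
$$f(k,z)=p_{k,z},\qquad Y\mid X=(k,z)\ \sim\ p_{k-1,\,z\cdot0}.$$

The predictor describes the walk correctly except for its first step. That step is always $0$, yet receives predicted probability $\beta$.

**Proposition 3.6 (Small Error, Large Distance).** In Example 3.5,
$$\mathrm{UC}(f,\mathcal U_{\mathrm{prop}})\le\frac{2}{\beta L},\qquad \mathrm{DC}(f)\ge\frac32-20\beta.$$

A user can detect the mistake at length $k$ only to the extent that learning the first step would improve their payoff. These gains telescope over $k$, so they are small on average. The constant $3/2$ comes from extremal graph theory. Examples pooled by a calibrated predictor form a weighted graph with few triangles, which limits their average overlap with the pooled prediction to about $1/4$.

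### 3.3 Smaller Tolerances

For $\varepsilon$ below $1/\log C$, we mix Example 3.5 with a predictor that has no error.

**Example 3.7 (Cyclic Predictor).** Let $C\ge3$, $M=\lfloor(C-1)/2\rfloor$ and $\tau=(\log C)/M$, and index the classes modulo $C$. The input $t$ is uniform on the circle $\mathbb R/C\tau\mathbb Z$. Its label is $Y(t)=e_j$ for $t\in[j\tau,(j+1)\tau)$, and $f(t)=\int_0^\infty e^{-s}Y(t-s)\,ds$.

**Lemma 3.8.** In Example 3.7, $\mathrm{UC}(f,\mathcal U_{\mathrm{prop}})=0$ and $\mathrm{DC}(f)\ge1-4(\log C)/C$.

Placing the two examples on disjoint label sets, with weight of order $\kappa$ on the first, gives the lower bound in (3.1).

## 4 LIMITS OF SCALABLE EVALUATION

We next restrict the audit to classes whose errors can be estimated from polynomially many samples.

**Definition 4.1 (Interactive Measurability; Hegazy et al., 2025).** A sequence of utility classes $(\mathcal U_C)$ is interactively measurable if there are an estimator $\widehat{\mathrm{UC}}$ and a polynomial $N_{\mathrm{poly}}$ with the following property. For every $f$ and $D$, a sample of size at least $N_{\mathrm{poly}}(C,1/\varepsilon,1/\delta)$ gives $\sup_{u\in\mathcal U_C}|\widehat{\mathrm{UC}}(f,u)-\mathrm{UC}(f,u)|\le\varepsilon$ with probability at least $1-\delta$.

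Hegazy et al. (2025) establish this property for all linear and all rank-based utilities. The next result does not require the utilities to be proper.

**Theorem 4.2 (Measurable Classes Allow Distance Nearly 2).** Let $(\mathcal U_C)$ be interactively measurable and let $\alpha>0$. There is $c>0$ such that, for all sufficiently large $C$, some predictor and distribution satisfy
$$\mathrm{UC}(f,\mathcal U_C)\le e^{-cC},\qquad\mathrm{DC}(f)\ge2-\alpha.$$

To conclude, reliable payoff forecasts for each user give only a weak guarantee about the prediction vector. Theorem 3.2 determines this guarantee for proper utilities, and Theorem 4.2 shows that it becomes trivial for scalable classes as $C$ grows. Our constants are not optimized, and the lower bounds concern very large label sets. We do not determine whether $\Phi(C,\kappa/\log C)$ converges for fixed $\kappa>0$.

## References

J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.

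A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.

P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

F. Futami, J. Huang, and I. Takeuchi. Hierarchical utility calibration for structured multiclass decisions. arXiv:2609.36532, 2026.

A. W. Goodman. On sets of acquaintances and strangers at any party. *Amer. Math. Monthly*, 1959.

P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

P. Gopalan, L. Hu, and G. N. Rothblum. On computationally efficient multi-class calibration. arXiv:2402.07821, 2024.

N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 2017.

M. Hegazy, M. I. Jordan, and A. Dieuleveut. Scalable utility-aware multiclass calibration. arXiv:2510.25458, 2025.

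R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: Forecasting for an unknown agent. *COLT*, 2023.

D. Monderer, D. Samet, and A. Sela. Belief affirming in learning processes. *J. Econom. Theory*, 1997.

A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.*, 2013.

P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

J. Petersen. Die Theorie der regulären graphs. *Acta Math.*, 1891.

J. Resin, L. Yang, and T. Gneiting. Hierarchies of calibration: Classification meets regression. arXiv:2606.03245, 2026.

J. Rivkin, P. Okoroafor, and M. P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.

R. Rossellini, J. A. Soloff, R. F. Barber, Z. Ren, and R. Willett. Can a calibration metric be both testable and actionable? arXiv:2502.19851, 2025.

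V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

J. Vaicenavicius, D. Widmann, C. Andersson, F. Lindsten, J. Roll, and T. B. Schön. Evaluating model calibration in classification. *AISTATS*, 2019.

S. Zhao, M. Kim, R. Sahoo, T. Ma, and S. Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*, 2021.

---

# Supplementary Materials

## Organization of the Appendix

Appendix A constructs the Markov chain and proves Proposition 3.4. Appendix B proves the remaining statements in their order of appearance.

## A Recalibration along a Markov Chain

Throughout this appendix, $|R(u)|\le\varepsilon$ for all $u\in\mathcal U_{\mathrm{prop}}$.

### A.1 Removing Randomization

**Lemma A.1.** If $P'\sim\nu$ and a random vector $G$ satisfy $\mathbb E[\eta(P')\mid G]=G$, then $\mathrm{DC}(f)\le\mathbb E\|P'-G\|_1$.

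*Proof.* Partition $\Delta$ into finitely many cells of diameter at most $\delta$, and replace $G$ by its conditional mean on its cell. This preserves the hypothesis and moves $G$ by at most $\delta$. We may therefore assume that $G$ takes finitely many values $g_i$. Let $k_i(p)=\mathbb P(G=g_i\mid P'=p)$.

We use the theorem of Dvoretzky et al. (1951). For nonnegative functions summing to one on an atomless space, here the $k_i\circ f$, and finitely many integrable functions $\psi$, it gives a measurable partition $(B_i)$ with
$$\mathbb E[\mathbb 1_{B_i}(X)\psi(X)]=\mathbb E[k_i(f(X))\psi(X)]\quad\text{for all }i\text{ and }\psi.$$
Apply it to the constant $1$, the coordinates of $\mathbb E[Y\mid X]$, and the functions $\|f-g_l\|_1$. Then $\mathbb E[Y\mathbb 1_{B_i}]=g_i\mathbb P(B_i)$. The predictor equal to $g_i$ on $B_i$ is thus calibrated, and its distance from $f$ is $\mathbb E\|P'-G\|_1$. ∎

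### A.2 Constructing the Chain

Let $\varphi$ be convex on $\Delta$, with measurable subgradients $a(p)$ satisfying $\|a(p)\|_\infty\le1$. The payoffs $\varphi(p)+\langle a(p),e_j-p\rangle$ satisfy the properness inequality. They lie in $[\min\varphi-2,\max\varphi]$, an interval of length at most $4$. Centering and halving them gives an element of $\mathcal U_{\mathrm{prop}}$, so
$$|\mathbb E\langle a(P),\eta(P)-P\rangle|\le2\varepsilon.\tag{A.1}$$

**Lemma A.2.** For each $h\in(0,1)$, there is a stationary Markov chain $(P_n)_{n\ge0}$ with marginal $\nu$ and the following property. With $\eta_n=\eta(P_n)$ and $Z_n=(1-h)P_n+h\eta_n$, the vector $r_n:=\mathbb E[Z_{n+1}\mid P_n]-P_n$ satisfies $\mathbb E\|r_n\|_1\le2h\varepsilon$.

*Proof.* We use the following quantitative form of Strassen's theorem (Gozlan et al., 2017). For compactly supported laws $\nu,\rho$ on $\mathbb R^C$,
$$\min_{P\sim\nu,\ Z\sim\rho}\mathbb E\|\mathbb E[Z\mid P]-P\|_1=\sup_\varphi\Big(\int\varphi\,d\nu-\int\varphi\,d\rho\Big).$$
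The minimum is over couplings, and the supremum is over convex functions that are $1$-Lipschitz for $\|\cdot\|_1$.

Let $\rho$ be the law of $(1-h)P+h\eta(P)$. By convexity and (A.1),
$$\int\varphi\,d\rho\ge\int\varphi\,d\nu+h\,\mathbb E\langle a(P),\eta(P)-P\rangle\ge\int\varphi\,d\nu-2h\varepsilon.$$
Hence some coupling $(P_0,Z_1)$ has cost at most $2h\varepsilon$. Draw $P_1$ from the conditional law of $P$ given $(1-h)P+h\eta(P)=Z_1$. Then $P_1\sim\nu$, and the conditional law of $P_1$ given $P_0$ is the required transition kernel. ∎

Put $\theta_n=(1-h)^n$ and define the following elements of $\Delta$:
$$M_n=\theta_nP_n+\sum_{i=1}^nh\theta_{i-1}\eta_i,\qquad Q_n=\sum_{i\ge1}h\theta_{i-1}\eta_{n+i}.$$
Then $M_0=P_0$, $M_n\to Q_0$, and $M_{n+1}-M_n=\theta_n(Z_{n+1}-P_n)$. Summing the conditional means of these increments gives
$$\mathbb E\|\mathbb E[Q_0\mid P_0]-P_0\|_1\le\sum_{n\ge0}2h\varepsilon\theta_n=2\varepsilon.\tag{A.2}$$

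### A.3 Bounding the Divergence

Let $\gamma=C^{-2}$ and $H(p)=\sum_j(p_j+\gamma)\log(p_j+\gamma)$. Its Bregman divergence is
$$d_H(q,p)=\sum_j\Big[(q_j+\gamma)\log\frac{q_j+\gamma}{p_j+\gamma}-q_j+p_j\Big].$$
This is the relative entropy between two measures of mass $1+1/C\le2$. It is therefore jointly convex, and Pinsker's inequality gives $\|q-p\|_1\le2\sqrt{d_H(q,p)}$.

**Lemma A.3.** Let $K=10\kappa+hC^2$. Then $\mathbb E\,d_H(M_n,P_0)\le(1-\theta_n)K$ for all $n$, and $\mathbb E\,d_H(Q_0,P_0)\le K$.

*Proof.* On $\Delta$, the coordinates of $\nabla H$ lie in an interval of length $B=\log(1+C^2)\le\frac52\log C$. Subtracting a multiple of the all-ones vector therefore gives subgradients on $\Delta$ of sup norm at most $B/2$. The Hessian of $H$ is at most $C^2$ times the identity, and $\|\eta_1-P_1\|_2^2\le2$. Taylor's theorem and (A.1) yield
$$\mathbb E H(Z_1)-\mathbb E H(P_1)\le h\varepsilon B+h^2C^2.$$
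Since $P_0$ and $P_1$ have the same law and the coordinates of $r_0$ sum to zero,
$$\mathbb E\,d_H(Z_1,P_0)=\mathbb EH(Z_1)-\mathbb EH(P_0)-\mathbb E\langle\nabla H(P_0),r_0\rangle\le2h\varepsilon B+h^2C^2.$$

The three-point identity for Bregman divergences reads
$$d_H(M_{n+1},P_0)-d_H(M_n,P_0)=d_H(M_{n+1},M_n)+\theta_n\langle\nabla H(M_n)-\nabla H(P_0),Z_{n+1}-P_n\rangle.$$
The mixtures $M_{n+1}$ and $M_n$ share a component of weight $1-\theta_n$. By joint convexity, the first term on the right is at most $\theta_nd_H(Z_{n+1},P_n)$. By the Markov property, the second has expectation at most $\theta_nB\,\mathbb E\|r_n\|_1$.

The expected increment is thus at most $h\theta_n(4\varepsilon B+hC^2)\le h\theta_nK$. Summing proves the first claim, and bounded convergence gives the second. ∎

### A.4 Proof of Proposition 3.4

Let $U$ be uniform on $(0,1]$ and independent of the chain. Define $N\ge1$ by $\theta_N<U\le\theta_{N-1}$. Then $\mathbb P(N=n)=h\theta_{n-1}$ and $\theta_N\ge U-h$. The conditional mean of $\eta_N$ given the chain is $Q_0$. By stationarity, $(P_N,Q_N)$ has the law of $(P_0,Q_0)$ and is independent of $U$.

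**First bound.** Lemma A.1 applies to $(P_N,Q_0)$. Since $Q_0\ge\theta_NQ_N$ coordinatewise,
$$\mathrm{ov}(P_N,Q_0)\ge\mathrm{ov}(P_N,UQ_N)-h.$$
For scalars $p,q\ge0$, we have $\mathbb E\min\{p,Uq\}=q/2-(q-p)_+^2/(2q)$, with $0/0=0$. It follows that
$$\mathrm{DC}(f)\le1+2h+\mathbb E\sum_j\frac{(Q_{0,j}-P_{0,j})_+^2}{Q_{0,j}}.$$

If $q_j<\gamma$, then $(q_j-p_j)_+^2/q_j\le\gamma$. If $q_j\ge\max\{\gamma,p_j\}$, Taylor's theorem shows that the $j$-th term of $d_H(q,p)$ is at least
$$\frac{(q_j-p_j)^2}{2(q_j+\gamma)}\ge\frac{(q_j-p_j)^2}{4q_j}.$$
All terms of $d_H$ are nonnegative, so Lemma A.3 gives $\mathrm{DC}(f)\le1+2h+4K+1/C$. Letting $h\to0$ proves the first bound.

**Second bound.** Let $J$ equal $0$ or $N$ according to an independent fair coin. Lemma A.1 applies to $P_J$ and
$$G=\mathbb E[\eta_J\mid P_0]=\tfrac12\eta_0+\tfrac12\mathbb E[Q_0\mid P_0].$$
By (A.2), $G$ is within expected distance $\varepsilon$ of $G'=(\eta_0+P_0)/2$. Moreover, $\|P_0-G'\|_1\le1$ and $\|P_N-G'\|_1\le1+\frac12\|P_N-P_0\|_1$. Hence
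$$\mathrm{DC}(f)\le1+\varepsilon+\tfrac14\mathbb E\|P_N-P_0\|_1.$$

Put $s=1-\theta_n$. Since $\|P_n-M_n\|_1\le2s$, Pinsker's inequality and Lemma A.3 give
$$\mathbb E\|P_n-P_0\|_1\le\min\{2,\,2s+2\sqrt{sK}\}\le2\min\{1,(1+\sqrt K)\sqrt s\}.$$
Now use $1-\theta_N\le1-U+h$ and let $h\to0$. With $\lambda=1+\sqrt{10\kappa}$, we obtain
$$\mathrm{DC}(f)\le1+\varepsilon+\frac12\int_0^1\min\{1,\lambda\sqrt s\}\,ds=\frac32+\varepsilon-\frac1{6\lambda^2}.$$
Finally, $\lambda^2\le2(1+10\kappa)$. ∎

## B Proofs

We first reduce interval-restricted errors to mean residuals.

**Lemma B.1.** If $R(u)\in[-a,b]$ for every $u\in\mathcal U_{\mathrm{prop}}$, then $\mathrm{UC}(f,\mathcal U_{\mathrm{prop}})\le a+b$.

*Proof.* Fix a proper $u$ and $I=[s,t]$. Let $u_1$ equal $u$ where $v_u\ge s$, and the constant vector $s\mathbf 1$ elsewhere. Let $u_2$ equal $u$ where $v_u>t$, and $t\mathbf 1$ elsewhere. Each selects the better of $u$ and a sure payoff, so each is proper. Constant vectors are orthogonal to $Y-P$. The residual restricted to $I$ therefore equals $R(u_1)-R(u_2)$. ∎

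### B.1 Proof of Proposition 3.6

**Utility calibration error.** Fix a proper $u$ and let $z$ be uniform on $V$. Define
$$F_k=\mathbb E\,v_u(p_{k,z}),\qquad b_{k,i}=\mathbb E\big[v_u(p_{k-1,z\cdot i})-\langle p_{k-1,z\cdot i},u(p_{k,z})\rangle\big]\ge0.$$
Each $z\cdot i$ is uniform, and $p_{k,z}=\sum_i\mu(i)p_{k-1,z\cdot i}$. Consequently,
$$d_k:=F_{k-1}-F_k=\sum_i\mu(i)b_{k,i}\ge\beta b_{k,0}\ge0,\qquad\sum_{k=1}^Ld_k\le2.$$
The mean residual at length $k$ is $d_k-b_{k,0}$, which lies in $[-(1/\beta-1)d_k,\,d_k]$. Averaging over $k$ gives $R(u)\in[-2(1/\beta-1)/L,\,2/L]$, and Lemma B.1 proves the first claim.

**Short words.** A reduced word in the letters $0,1,2$ and their inverses describes a non-backtracking walk. The girth bound therefore has the following consequence.

(∗) A word of length at most $6L$ that fixes a vertex is trivial in the free group.

For $x=(k,z)$, let $S_x=\{z\cdot w:w\in\{0,1,2\}^k\}$. By (∗), each label in $S_x$ has a unique such representation. Let $T_x\subset S_x$ consist of the labels whose word begins with $0$. Then $Y\in T_X$ almost surely, and $p_x(T_x)=\beta$. We need two facts about these sets.

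*Fact 1. Suppose that $S_x\cap T_{x'}\ne\emptyset$, where $x=(k,z)$. Then either $\mathrm{ov}(p_x,p_{x'})\le\beta$, or $x'=(k-|w|,z\cdot w)$ for a possibly empty word $w$ over $\{0,1,2\}$. In the latter case, $\mathrm{ov}(p_x,p_{x'})\le\mu(w)$ and $p_x(T_{x'})=\beta\mu(w)$.*

Write $x'=(k',z')$. For any two common labels $z\cdot s=z'\cdot s'$ and $z\cdot t=z'\cdot t'$ of $S_x$ and $S_{x'}$, (∗) gives $ss'^{-1}=tt'^{-1}$. The reduced form $ww'^{-1}$ of this element is obtained by deleting the longest common suffix of $s$ and $s'$. Thus every common label is reached from $z$ through the prefix $w$, and from $z'$ through the prefix $w'$.

If $w'$ is nonempty, it begins with $0$, because some common label lies in $T_{x'}$. Then $\mathrm{ov}(p_x,p_{x'})\le p_{x'}(S_x)\le\mu(w')\le\beta$. If $w'$ is empty, then $x'=(k-|w|,z\cdot w)$. In that case $p_x(S_{x'})=\mu(w)$ and $p_x(T_{x'})=\beta\mu(w)$, which proves Fact 1.

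*Fact 2. For $r\in\{1,2,3\}$, there are no pairs $(x_i,y_i)$, indexed modulo $r$, with $y_i\in T_{x_i}$ and $y_{i+1}\in S_{x_i}\setminus T_{x_i}$ for all $i$.*

The case $r=1$ is immediate. Otherwise write $x_i=(k_i,z_i)$, $y_i=z_i\cdot t_i$ and $y_{i+1}=z_i\cdot s_i$. Both words have length $k_i$, and only $t_i$ begins with $0$. By (∗), $\prod_it_i^{-1}s_i$ is a closed walk in the Cayley tree of the free group.

Let inverse letters raise the height by one and positive letters lower it by one. The walk consists of $r$ arches, the $i$-th rising from height $0$ to height $k_i$ and returning. A highest arch uses the $0$-edge below its apex exactly once. A closed walk in a tree uses each edge an even number of times, so another arch uses this edge. By maximality, that arch has the same apex. Since $r\le3$, the two arches are consecutive, and $x_i=x_{i+1}$ for some $i$. This gives $y_{i+1}\in T_{x_i}$, a contradiction, which proves Fact 2.

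**A graph with few triangles.** Let $G$ be any random vector with $\mathbb E[Y\mid G]=G$, and condition on $G=g$. Let $a,b,c$ be independent draws from the conditional law of $(X,Y)$. Their labels have law $g$. Define the directed weight
$$A\big((x,y),(x',y')\big)=\mathbb 1\{y'\notin T_x\}\min\Big\{1,\frac{p_x(y')}{g(y')}\Big\}.$$
Since $p_x(T_x)=\beta$,
$$\mathbb E[\mathrm{ov}(f(X),g)\mid G=g]\le\mathbb EA(a,b)+\beta.\tag{B.1}$$

Fix $a=(x,y)$. For $b=(x',y')$, bounding a product of two weights by their minimum gives
$$\mathbb E_c[A(a,c)A(b,c)]\le\mathrm{ov}(p_x,p_{x'}).$$
If $A(a,b)>0$, then $y'\in S_x\cap T_{x'}$, so Fact 1 applies. Its first alternative contributes at most $\beta$ to $\mathbb E_{b,c}[A(a,b)A(a,c)A(b,c)]$.

In the second alternative, fix $w$, which determines $x'$. The draws $b$ with input $x'$ have labels in $T_{x'}$. They therefore contribute at most $p_x(T_{x'})=\beta\mu(w)$ to $\mathbb E_bA(a,b)$. Since $\sum_i\mu(i)^2\le1/2$, summing over all words gives
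$$\mathbb E[A(a,b)A(a,c)A(b,c)]\le\beta+\beta\sum_w\mu(w)^2\le3\beta.\tag{B.2}$$

Let $W(a,b)=A(a,b)+A(b,a)$. By Fact 2, at most one summand is nonzero, so $0\le W\le1$. Expanding $W(a,b)W(a,c)W(b,c)$ gives eight orientations of a triangle. The two cyclic ones vanish by Fact 2, and each of the other six is bounded in expectation by (B.2).

We finish with the counting argument of Goodman (1959). With $\omega=\mathbb EW(a,b)$,
$$18\beta\ge\mathbb E\big[W(a,b)\big(W(a,c)+W(b,c)-1\big)\big]=2\,\mathbb E_a\big[(\mathbb E_bW(a,b))^2\big]-\omega\ge\omega(2\omega-1).$$
It follows that $\omega\le1/2+18\beta$, so $\mathbb EA(a,b)\le1/4+9\beta$. By (B.1), the conditional mean overlap is at most $1/4+10\beta$. Integrating over $g$ yields $\mathbb E\|f(X)-G\|_1\ge3/2-20\beta$. ∎

### B.2 Proof of Lemma 3.8

The path $f$ is Lipschitz and satisfies $f'=Y-f$ almost everywhere. For a proper $u$, the function $v_u(p)=\sup_q\langle p,u(q)\rangle$ is Lipschitz. Moreover, $v_u(f(s))\ge\langle f(s),u(f(t))\rangle$, with equality at $s=t$. Hence, for almost every $t$,
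$$\frac{d}{dt}v_u(f(t))=\langle Y(t)-f(t),u(f(t))\rangle.$$
Integrating around the circle gives $R(u)=0$. Lemma B.1 then gives $\mathrm{UC}(f,\mathcal U_{\mathrm{prop}})=0$.

Define a skew-symmetric matrix $\Gamma$ by setting $\Gamma_{ij}=1$ if $j-i\in\{1,\dots,M\}$ modulo $C$, $\Gamma_{ij}=-1$ if $i-j$ lies in that set, and $\Gamma_{ij}=0$ otherwise. For calibrated $G$, we have $\mathbb E[G^\top\Gamma Y]=\mathbb E[G^\top\Gamma G]=0$. Therefore
$$\mathbb E\|P-G\|_1\ge\mathbb E[P^\top\Gamma Y].$$

At $t=j\tau+s$ with $0\le s<\tau$, the prediction puts mass at least $e^{-s}(1-e^{-M\tau})$ on the $M$ classes preceding $j$. It puts mass at most $e^{-M\tau}=1/C$ on the $M$ classes following $j$. Hence $P^\top\Gamma Y\ge1-s-2/C$. Averaging over $s$ and using $M\ge C/4$ gives
$$\mathrm{DC}(f)\ge1-\frac\tau2-\frac2C\ge1-\frac{4\log C}{C}.\qquad∎$$

### B.3 Proof of Theorem 3.2 and Corollary 3.3

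The upper bounds are Proposition 3.4. For the lower bounds, take $L=\lfloor(\log C)/10\rfloor$. Since $\log C\ge30$, we have $L\ge(\log C)/15$ and $5^{6L}\le C/2$. Example 3.5 thus uses at most half of the labels and has error at most $30/(\beta\log C)$. Unused labels affect neither estimate, because calibrated predictors give them no mass and proper utilities restrict to proper utilities on a face of $\Delta$.

**Lower bound in (3.2).** If $\kappa\ge60$, take $\beta=30/\kappa$ in Proposition 3.6. Otherwise the claimed bound is negative.

**Lower bound in (3.1).** Take $\beta=1/80$, which gives distance at least $5/4$ and error at most $2400/\log C$. Place Example 3.7 on $\lceil C/2\rceil$ other labels. Mix the two examples with weights $\lambda=\min\{1,\kappa/2400\}$ and $1-\lambda$. The mixture has error at most $\varepsilon$.

Let $G$ be calibrated for the mixture, and let $S$ be the label set of one component. Given $G$ and $Y\in S$, the label has law $G(\cdot\mid S)$. Thus $G(\cdot\mid S)$ is calibrated for that component. It dominates $G$ on $S$, so its overlap with the component's predictions is at least that of $G$. The distance of the mixture is therefore at least
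$$\frac54\lambda+(1-\lambda)\Big(1-\frac{8\log C}C\Big)\ge1+\frac\lambda4-\frac{8\log C}{C}.$$

**The corollary.** The lower restriction on $\varepsilon$ gives $8(\log C)/C\le\kappa/25000$ and $1/C\le\kappa$. For $\kappa\le2400$, (3.1) then gives $\kappa/20000\le\Phi-1\le41\kappa$. For $\kappa\ge2400$, (3.2) gives $\Phi\ge5/4$.

The upper restriction gives $24\varepsilon(1+10\kappa)\le1$, so (3.2) yields
$$\frac1{24(1+10\kappa)}\le\frac32-\Phi\le\frac{600}\kappa.$$
In particular $1<\Phi<3/2$, and the three estimates follow. ∎

### B.4 Proof of Theorem 4.2

Choose an integer $m\ge2$ with $4/m\le\alpha$, and put $q=2m^2$. Let $\ell$ be the largest multiple of $m$ with $\ell q\le C$. We use the labels $\{1,\dots,\ell\}\times\{1,\dots,q\}$.

By the Chernoff bound, a uniform word in $\{1,\dots,q\}^\ell$ agrees with a fixed word in more than $2\ell/q=\ell/m^2$ positions with probability at most $e^{-\ell/(3q)}$. Greedy selection therefore gives a code of $N\ge e^{\ell/(3q)}$ words, any two of which agree in at most $\ell/m^2$ positions.

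The input is a uniform codeword $w$, and $f(w)$ is uniform on $S_w=\{(i,w_i):i\le\ell\}$. Split the positions into $m$ equal blocks. Given an assignment $\sigma$ of one block to each codeword, let $T_w$ be the part of $S_w$ in block $\sigma(w)$. Under $D_\sigma$, the label is uniform on $T_w$. Under $D_0$, it is uniform on $S_w$, so $f$ is calibrated.

**Distance under $D_\sigma$.** A calibrated predictor $g$ satisfies $g(X)=\mathbb E[\mathbb E[Y\mid X]\mid g(X)]$. Its values are thus mixtures of the uniform laws on the sets $T_{w'}$. Each of these laws gives mass at most $1/m$ to $S_w\setminus T_w$, whereas $f(w)$ gives that set mass $1-1/m$. Hence $\mathrm{DC}(f)\ge2-4/m$ for every $\sigma$.

**Error under some $D_\sigma$.** This step follows Gopalan et al. (2024). Let $n=\lfloor\sqrt N/2\rfloor$ and $\varepsilon=e^{-cC}/2$. Since $N$ is exponential in $C$, we have $n\ge N_{\mathrm{poly}}(C,1/\varepsilon,4)$ for small enough $c>0$ and all large $C$. The event
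$$E=\Big\{\sup_{u\in\mathcal U_C}|\widehat{\mathrm{UC}}(f,u)|\le\varepsilon\Big\}$$
then has probability at least $3/4$ under $D_0^n$.

Now draw $\sigma$ uniformly and take $n$ samples from $D_\sigma$. A codeword repeats with probability at most $n^2/(2N)\le1/8$. Conditionally on no repetition, the sample has the same law as under $D_0$. Consequently, $E$ has probability at least $5/8$ under $D_\sigma^n$ for some fixed $\sigma$.

Under this $D_\sigma$, the estimator is uniformly $\varepsilon$-accurate with probability at least $3/4$. The two events intersect, so $\mathrm{UC}(f,\mathcal U_C)\le2\varepsilon=e^{-cC}$. ∎
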